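\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathbb U}
\newcommand{\X}{\mathbb X}
\newcommand{\M}{\mathbb M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\cR}{\mathcal R}
\newcommand{\sL}{\mathsf L}
\newcommand{\sd}{\mathsf d}
\newcommand{\Dv}{\mathrm D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Superlinear near optimality of finite-model policies]{Superlinear Near Optimality of Finite-Model Policies for Uniformly Elliptic Regime-Switching Diffusions}
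\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how well the Euler--Maruyama decision process and its finite-state quantizations solve a finite horizon control problem for a regime-switching diffusion. The drift and the switching rates are controlled, and the diffusion matrix is uncontrolled and uniformly elliptic. The data are bounded and Lipschitz in the state, and the terminal cost is uniformly locally in $W^{2,2}$. Let $h$ be the time step, $\delta$ the diameter of the cells, and $\eps$ the sum of $h$, $\delta/h$ and a truncation term. We prove that the error in the value is $O(\eps)$, and that an optimal policy of the model, used as a state feedback in continuous time, loses only $o(\eps)$. If the Hamiltonian grows with power $p$ away from its minimizing actions, the loss is $O(\eps^{p/(p-1)})$ for $p>2$ and $O(\eps^2\log(1/h))$ for $p=2$. Holding the action between grid times adds $O(\sqrt h)$. For the unquantized model we also identify the limit of the value error divided by $h$. Examples show that the powers of $h$ cannot be improved. Under our assumptions, these results replace the orders below $1/4$ and the iterated limit obtained by Pradhan and Rathia.
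\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A control problem for a regime-switching diffusion is usually solved by discretizing time and state and running dynamic programming on the resulting finite model. This produces a value and a policy. The first should be close to the true optimal cost, and the second should perform well in the original system. We show that the two errors have different orders, and that the policy can be much more accurate than the value.

\medskip\noindent
\textbf{Background and related work.}
Convergence of Markov chain approximations is classical \cite{KD}. Our starting point is the work of Pradhan and Rathia \cite{PR}. They consider bounded Lipschitz data, locally nondegenerate noise and switching rates that do not depend on the action. For the Euler--Maruyama model they bound the value error and the loss of the interpolated optimal policy by $Ch^{\gamma/2}$, $\gamma<1/2$ \cite[Theorems 6.3 and 6.4]{PR}. They then quantize the state as in \cite{SYL}. Their final result \cite[Theorem 6.8]{PR} says that the finite-model policies are asymptotically optimal when the quantization is refined first and $h\to0$ afterwards.

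More is known without switching. For possibly degenerate diffusions with controlled noise, piecewise constant policies are accurate to order $1/6$ \cite{Kr99}, and in fact $1/4$ \cite{JPR}. In mean field settings, order $1/2$ is obtained within the class of piecewise constant controls in \cite{PY}, and under a convexity condition in \cite{MF}. Order one is proved in \cite{RSTZ} when the value function is sufficiently regular. Bounds for simultaneous time and state discretization appear in \cite{BK}. Closest to our policy estimates is the work of Pham, Zhang and Zhu \cite{PZZ} on discounted, uniformly elliptic problems with $C^{2,\alpha}$ coefficients. They show that the feedback computed from a discrete problem with entropy weight $\lambda$ loses $O(\lambda|\log\lambda|+\lambda^{-n}h|\log h|)$, where $n$ is the dimension of the action set.

First-order error expansions go back to Talay and Tubaro \cite{TT}, and were extended to backward equations by Gobet and Labart \cite{GL}. They require smooth coefficients and, in the nonlinear case, a smooth driver. Weak error bounds for uncontrolled equations with H\"older coefficients are given in \cite{KM,Ho}.

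\medskip\noindent
\textbf{Objective of the paper.}
We seek the true orders of both errors for the models of \cite{PR}. We strengthen two standing assumptions of that paper: nondegeneracy and the local Sobolev regularity of the terminal cost must hold uniformly in space. We drop two others: the switching rates may depend on the action, and the running cost need only be continuous in the action. The time step divides the horizon.

\medskip\noindent
\textbf{Main contributions.}
The following statements hold under (H1)--(H2) below. The quantity $\eps$, defined in \eqref{eps}, is $h+\delta/h$ plus a truncation term. It equals $h$ for the unquantized model.
\begin{itemize}
\item \textbf{Superlinear near optimality} (Theorem~\ref{main}). An optimal policy of the model, used as a feedback, loses $o(\eps)$. No convexity or uniqueness of optimal actions is needed. Under a growth condition of order $p$, the loss is $O(\eps^{p/(p-1)})$ for $p>2$ and $O(\eps^2\log(1/h))$ for $p=2$. If the action is held between grid times, as in \cite{PR}, the loss is $O(\sqrt h+\eps)$.
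\item \textbf{First-order convergence of values} (Theorems~\ref{value} and~\ref{expansion}). The value error is $O(\eps)$, with no logarithmic factor. For the unquantized model it equals $hw+o(h)$, where $w$ solves a second Bellman equation restricted to the optimal actions.
\item \textbf{Sharpness} (Section~\ref{sharp}). The powers of $h$ above are optimal. The term $\delta/h$ is attained by the value error, and policies can fail to be asymptotically optimal when $\delta$ is proportional to $h$. Without an ellipticity bound, no uniform order above $1/2$ is possible for the values.
\end{itemize}

With Lipschitz data, the pointwise bound on the error of one step is only $O(h^{3/2})$. We show that its leading part is a discrete divergence, and recover a factor $h^{1/2}$ by an energy estimate that is uniform over policies. The same estimate controls the discrete gradient of the error, which governs the choice of action.

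Several underlying ideas are borrowed. Exponentially weighted energy estimates come from the theory of divergence form equations \cite{Ar}, and the expansion uses Evans' perturbed test functions \cite{Ev}. That a minimizer can be more accurate than the estimated objective is known in optimization \cite{BS}, classification \cite{DGL} and reinforcement learning \cite{Fa}.

\medskip\noindent
\textbf{Organization of the paper.}
Section~\ref{model} describes the problem. Sections~\ref{regularity} and~\ref{stability} contain the regularity and stability estimates. Values are treated in Section~\ref{values}, policies in Section~\ref{policies}, and examples in Section~\ref{sharp}. The appendix proves the regularity lemma.

\section{Description of the problem}\label{model}

Let $\U$ be a compact metric space, $\mathbb S=\{1,\dots,N\}$ and $\X=\R^d\times\mathbb S$. The state $(X,S)$ evolves in $\X$ according to
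\[
dX_t=b(X_t,S_t,U_t)\,dt+\sigma(X_t,S_t)\,dW_t,
\]
and $S$ jumps from $i$ to $j\ne i$ at rate $m_{ij}(X_t,U_t)\ge0$. The matrix $\M=(m_{ij})$ has zero row sums. We write $a=\frac12\sigma\sigma^{\mathsf T}$ and $a:a'=\sum_{l,n}a^{ln}a'^{ln}$. Admissible controls are nonanticipative and may be relaxed. For the construction of the process, including under Borel Markov policies, see \cite[Chapter 5]{ABG}.

\subsection{Assumptions}
Throughout, there is a constant $L$ such that the following hold.
\begin{itemize}
\item[(H1)] \emph{Bounded Lipschitz data.} The functions $b,\sigma,m_{ij}$, the running cost $c(x,i,\zeta)$ and the terminal cost $c_T(x,i)$ are continuous, bounded by $L$, and $L$-Lipschitz in $x$.
\item[(H2)] \emph{Uniform ellipticity and terminal regularity.} For all $(x,i)$ we have $a(x,i)\ge L^{-1}I$ and $\|c_T(\cdot,i)\|_{W^{2,2}(\mathcal B_1(x))}\le L$. Here $\mathcal B_R(x)$ is the ball of radius $R$ about $x$.
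\end{itemize}

\subsection{Cost criterion and approximating models}
The cost of a control is
\[
\cJ^U(x,i)=\E^U_{x,i}\Big[\int_0^Tc(X_t,S_t,U_t)\,dt+c_T(X_T,S_T)\Big],
\]
and $V(t,x,i)$ is the optimal cost from time $t$.

Let $h=T/K\le1/2$ with $K\in\mathbb N$, and put $t_k=kh$ and $V_k=V(t_k,\cdot)$. The Euler--Maruyama kernel and its one-step cost operator are
\[
P^\zeta f(x,i)=\sum_j\big(e^{h\M(x,\zeta)}\big)_{ij}\,\E f\big(x+hb(x,i,\zeta)+\sigma(x,i)W_h,\,j\big),
\qquad Q^\zeta f=hc(\cdot,\zeta)+P^\zeta f .
\]

A \emph{finite model} is built from a compact set $\cK\subset\R^d$, partitioned into finitely many Borel cells of diameter at most $\delta$. The complement $\cK^c$ is one further cell. Each cell carries an arbitrary probability measure, and $\nu_x$ is the measure of the cell containing $x$. On each cell, $\hat V_K(\cdot,i)$ is a value or an average of $c_T(\cdot,i)$ on that cell. For $k<K$,
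\begin{equation}\label{DP}
\hat V_k(x,i)=\min_{\zeta\in\U}\int Q^\zeta\hat V_{k+1}(z,i)\,\nu_x(dz),
\end{equation}
and $\hat v_k(x,i)$ is any Borel minimizer. This is the construction of \cite[Section 6.2]{PR}. Set
\begin{equation}\label{eps}
\eta(x)=\frac\delta h+\frac1h\,e^{-\dist(x,\cK^c)/2},\qquad \eps(x)=h+\eta(x).
\end{equation}
Note that $\eta(y)\le e^{|x-y|/2}\eta(x)$.

The word \emph{model} also covers the unquantized \emph{Euler model}. There $\cK=\R^d$, the cells are points, $\delta=\eta=0$, and we write $V^h_k$ for $\hat V_k$.

\subsection{Problem studied}
The policy $\hat v$ can be applied to the diffusion in two ways. For $t\in[t_k,t_{k+1})$ put
\[
U^{\rm fb}_t=\hat v_k(X_t,S_t),\qquad U^{\rm hold}_t=\hat v_k(X_{t_k},S_{t_k}).
\]
We estimate the value error $\hat V_0-V_0$ and the two nonnegative losses
\[
\cR^{\rm fb}=\cJ^{U^{\rm fb}}-V_0,\qquad \cR^{\rm hold}=\cJ^{U^{\rm hold}}-V_0 .
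\]

\subsection*{Notation}
\begin{itemize}
\item Constants $C$ depend only on $d,N,T,L$. All costs and all $\hat V_k$ are bounded by $C$. In proving an error bound at $x_0$ we may therefore assume that $\eps(x_0)$ is smaller than a given constant. Accordingly, in the lemmas and proofs $h$ is small and $\delta\le h$.
\item $\gamma_s$ is the density of $\mathcal N(0,sI)$, and $g_s(x,\cdot,i)$ is that of $x+\sigma(x,i)W_s$. We fix $\kappa=\kappa(d,N,T,L)\ge2$ large enough for the finitely many Gaussian bounds used below.
\item In a formula containing a time $t$, the index $k$ is given by $t\in[t_k,t_{k+1})$, and $s=t-t_k$ unless stated otherwise. We often omit the regime.
\item Let $q=2d+4$. For $f$ on $(0,T)\times\X$ put
\[
\|f\|_x=\|e^{-|\cdot-x|}f\|_{L^2((0,T)\times\X)}+\|e^{-|\cdot-x|}f\|_{L^q((0,T/2)\times\X)} .
\]
Then $\|f\|_y\le e^{|x-y|}\|f\|_x$. Also $\|f\|_x\le C|f|_\cX$, where
\[
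|f|_\cX=\sup_{x,i}\big(\|f(\cdot,\cdot,i)\|_{L^2((0,T)\times\mathcal B_1(x))}+\|f(\cdot,\cdot,i)\|_{L^q((0,3T/4)\times\mathcal B_1(x))}\big).
\]
\end{itemize}

\section{Regularity of the value function}\label{regularity}

Define the Hamiltonian $H(t,x,i)$ and the excess cost $A(t,x,i,\zeta)\ge0$ of an action by
\begin{equation}\label{HA}
H=\min_{\zeta\in\U}\Big\{b\cdot\nabla V+\sum_jm_{ij}V(\cdot,j)+c\Big\},\qquad
A=b\cdot\nabla V+\sum_jm_{ij}V(\cdot,j)+c-H .
\end{equation}
The set of optimal actions is $\U^*(t,x,i)=\{\zeta:A(t,x,i,\zeta)=0\}$.

\begin{lemma}\label{reg}
The function $V$ is continuous, is of class $C^{1,2}$ for $t<T$, and solves $\partial_tV+a:\nabla^2V+H=0$ with $V(T)=c_T$. Moreover:
\begin{itemize}
\item[(i)] $|V|+|\nabla V|\le C$ and $|\partial_tV|+|\nabla^2V|\le C(T-t)^{-1/2}$.
\item[(ii)] $\|\nabla^2V(t,\cdot,i)\|_{L^2(\mathcal B_1(x))}\le C$ for all $t,x,i$. The weak derivatives $\partial_tV$, $\nabla^2V$, $\partial_t\nabla V$, $\nabla^3V$, $\nabla H$ and $\partial_tH$ have $\cX$-norm at most $C$.
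\item[(iii)] For every admissible control, $\cJ^U(x,i)-V_0(x,i)=\E^U_{x,i}\int_0^TA(t,X_t,S_t,U_t)\,dt$.
\end{itemize}
\end{lemma}

The proof is in the appendix. By (i), $A$ and $H$ are bounded, and are Lipschitz in $x$ with constant $C(T-t)^{-1/2}$. By (i) and interpolation, $V$, $\nabla V$ and $H$ are $\frac12$-H\"older in $t$ on $[0,T/2]$.

Let $\mathsf T^i_t$ be the semigroup of $a(\cdot,i):\nabla^2$. The classical bounds on its kernel \cite[Chapter IV, \S13]{LSU} give
\begin{equation}\label{heat}
|\mathsf T^i_tf|+\sqrt t\,|\nabla\mathsf T^i_tf|\le C\,\gamma_{\kappa t}*|f|,\qquad 0<t\le T.
\end{equation}

\begin{lemma}\label{dens}
Under any admissible control started at $(x_0,i)$, the law of $X_t$ has a density bounded by $C\gamma_{\kappa t}(\cdot-x_0)$ for $0<t\le T$.
\end{lemma}

\begin{proof}
Let $f\ge0$ be bounded and continuous. For $r\le t$ put $f_r=\gamma_{\kappa(t-r)}*f$ and $\Phi(r)=\E f_r(X_r)$. Apply It\^o's formula to $(u,x,j)\mapsto\mathsf T^j_{r-u}f_r(x)$ on $[0,r)$. Only the drift and switching terms remain, so \eqref{heat} gives
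\[
\Phi(r)\le C\,(\gamma_{\kappa t}*f)(x_0)+C\int_0^r(r-u)^{-1/2}\Phi(u)\,du .
\]
The singular Gronwall lemma yields $\E f(X_t)=\Phi(t)\le C(\gamma_{\kappa t}*f)(x_0)$.
\end{proof}

\section{Stability of the approximating Markov chains}\label{stability}

\subsection{A reference kernel}
Put $\pi_{ij}=h$ for $j\ne i$ and $\pi_{ii}=1-(N-1)h$, and define
\[
Gf(x,i)=\sum_j\pi_{ij}\int g_h(x,y,i)f(y,j)\,dy,\qquad \Gamma f=\big(G(f^2)-(Gf)^2\big)^{1/2}.
\]
We compare actions through their effect on the dynamics near $x$:
\[
\sd_x(\zeta,\zeta')=\max_{|z-x|\le1,\ i\in\mathbb S}\big(|b(z,i,\zeta)-b(z,i,\zeta')|+|\M(z,\zeta)-\M(z,\zeta')|\big).
\]
This function is bounded and jointly continuous.

\begin{lemma}\label{chi}
Let $|z-x|\le h$, and let $\ell^\zeta$ be the density of $P^\zeta(z,i;\cdot)$ with respect to $G(x,i;\cdot)$. There is $\Lambda=\Lambda(d,N,T,L)$ such that, in $L^2(G(x,i;\cdot))$,
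\[
\|\ell^\zeta-1\|\le\Lambda\sqrt h,\qquad \|\ell^\zeta-\ell^{\zeta'}\|\le\Lambda\sqrt h\,\sd_x(\zeta,\zeta').
\]
In particular $|(P^\zeta-P^{\zeta'})f(z,i)|\le\Lambda\sqrt h\,\sd_x(\zeta,\zeta')\,\Gamma f(x,i)$.
\end{lemma}

\begin{proof}
Both measures are products, so it suffices to treat the two factors of $\ell^\zeta$. In the variable $(y-x)/\sqrt h$, the spatial factor is the density of $\mathcal N(\mu,2a(z,i))$ with respect to $\mathcal N(0,2a(x,i))$, where
\[
\mu=(z-x)/\sqrt h+\sqrt h\,b(z,i,\zeta)=O(\sqrt h).
\]
As an element of $L^2$, this density is a Lipschitz function of the mean and covariance near $(0,2a(x,i))$, uniformly by (H2). This gives both bounds for the spatial factor.

The other factor is $(e^{h\M(z,\zeta)})_{ij}/\pi_{ij}$. For it, use $\pi_{ij}\ge h$, $|e^{h\M}-\pi|\le Ch$ and $|e^{h\M}-e^{h\M'}|\le Ch|\M-\M'|$. The last assertion is the Cauchy--Schwarz inequality, since $\ell^\zeta-\ell^{\zeta'}$ has mean zero.
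\end{proof}

Call a Markov kernel $P$ on $\X$ \emph{regular} if every $P(x,i;\cdot)$ has a density $\ell$ with respect to $G(x,i;\cdot)$ such that $\|\ell-1\|\le\Lambda\sqrt h$. Pointwise mixtures of regular kernels are regular, and a regular kernel satisfies $|Pf-Gf|\le\Lambda\sqrt h\,\Gamma f$.

Given $x_0\in\R^d$ and $\tau\in[h,T]$, define
\[
\rho(x)=\exp\big(-4\sqrt{T/\tau}\,|x-x_0|\big),\qquad
\langle f,f'\rangle_\rho=\sum_i\int ff'\rho\,dx,\qquad |f|_\rho^2=\langle f,f\rangle_\rho .
\]
Then
\begin{equation}\label{weight}
\gamma_{\kappa t}(x-x_0)\le C\tau^{-d/2}\rho(x)\quad(\tau\le t\le2\tau),\qquad \rho\le\rho^{1/2}e^{-2|\cdot-x_0|}.
\end{equation}
Let $I\subset[0,T]$ be an interval of length at most $8\tau$. We have
\begin{equation}\label{holder}
\int_I|F(t)|_\rho^2\,dt\le C\tau^{(d+1)/2}\|F\|_{x_0}^2\qquad\text{if }I\subset[0,T/2]\text{ or }\tau\ge T/8 .
\end{equation}
In the first case this follows from \eqref{weight} and H\"older's inequality, because $(1+\frac d2)(1-\frac2q)=\frac{d+1}2$. In the second case the $L^2$ part of the norm suffices.

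\begin{lemma}\label{smooth}
If $P_1,\dots,P_n$ are regular, $1\le n\le K$ and $\tau=nh$, then $|P_1\cdots P_nf(x_0,i)|\le C\tau^{-d/4}|f|_\rho$.
\end{lemma}

\begin{proof}
We use the following result of Lemaire and Menozzi \cite[Theorem 2.1]{LM}. For a bounded, uniformly elliptic, H\"older continuous diffusion matrix and a bounded drift, the transition density of the Euler scheme over any grid time $t\le T$ is at most $C\gamma_{\kappa t}$, uniformly in the step.

Under $G$ the regime is an autonomous chain. Given a regime path with $l$ switches, the position after $n$ steps therefore has density at most $C^{l+1}\gamma_{\kappa\tau}(\cdot-x_0)$. Since $\E C^l\le(1+CNh)^K$, \eqref{weight} gives $G^n(f^2)(x_0,i)\le C\tau^{-d/2}|f|_\rho^2$. The likelihood ratio of the chain with kernels $P_1,\dots,P_n$ to the reference chain has second moment at most $(1+\Lambda^2h)^K\le C$. The Cauchy--Schwarz inequality finishes the proof.
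\end{proof}

\subsection{An energy inequality}
Define
\[
\cD_s(f)=\sum_i\iint\rho(x)\gamma_s(x-y)\big(f(y,i)-f(x,i)\big)^2dx\,dy,\qquad \cE(f)=\cD_h(f)+\frac h\tau|f|_\rho^2 .
\]
We claim that, for $0<s\le\kappa h$,
\begin{equation}\label{forms}
\cD_s(f)\le C\cE(f),\qquad \cE(f)\le C|f|_\rho^2,\qquad \cE(f)\le C\Big(\cD_{2h/\kappa}(f)+\frac h\tau|f|_\rho^2\Big).
\end{equation}
Indeed, let $\psi=\sqrt\rho f$. The unweighted version of $\cD_s(\psi)$ equals $2\sum_i\int(1-e^{-s|\xi|^2/2})|\hat\psi(\xi,i)|^2d\xi$. This is increasing and concave in $s$, vanishes at $s=0$, and is at most $2|f|_\rho^2$. Its square root differs from $\cD_s(f)^{1/2}$ by at most $C\sqrt{h/\tau}\,|f|_\rho$, because
\[
\sqrt{\rho(x)}\,\big(f(y)-f(x)\big)=\psi(y)-\psi(x)+\big(\sqrt{\rho(x)/\rho(y)}-1\big)\psi(y).
\]
These facts give \eqref{forms}.

Next we show that the weighted Euler kernel is almost symmetric. Let $s\le h$ and $\mathsf k(x,y)=\rho(x)g_s(x,y,i)$. Differentiate the Gaussian density along the segment joining the covariances $2sa(x,i)$ and $2sa(y,i)$. Since $a$ is Lipschitz and $|\nabla\log\rho|\le C\tau^{-1/2}$, we obtain
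\[
\mathsf k(y,x)+\sqrt{\tau/h}\,|\mathsf k(x,y)-\mathsf k(y,x)|\le C\rho(x)\gamma_{\kappa s}(x-y).
\]
If $\jmath(x,y)=-\jmath(y,x)$, exchanging $x$ and $y$ gives
\begin{align}
\Big|\iint f(x)\,\mathsf k(x,y)\,\jmath(x,y)\Big|
&=\frac12\Big|\iint\big(f(x)\mathsf k(x,y)-f(y)\mathsf k(y,x)\big)\jmath(x,y)\Big|\notag\\
&\le C\iint\rho(x)\gamma_{\kappa s}(x-y)\,|\jmath(x,y)|\,\Big(|f(y)-f(x)|+\sqrt{\tfrac h\tau}\,|f(x)|\Big).\label{parts}
\end{align}

\begin{lemma}\label{energy}
For every regular kernel $P$ and bounded Borel $f$,
\[
|Pf-f|_\rho^2+|\Gamma f|_\rho^2\le C\cE(f),\qquad |Pf|_\rho^2+C^{-1}\cE(f)\le(1+Ch/\tau)|f|_\rho^2 .
\]
\end{lemma}

\begin{proof}
At $(x,i)$, both $(Gf-f)^2$ and $(\Gamma f)^2$ are at most $\int(f-f(x,i))^2\,dG(x,i;\cdot)$. The weighted integral of this quantity is at most $C\cD_{\kappa h}(f)+Ch|f|_\rho^2\le C\cE(f)$. Hence also $|Pf-Gf|_\rho^2\le Ch\,\cE(f)$, and the first inequality follows.

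For the second, write the variance as half the mean square difference of two independent samples, and keep only the event that neither sample switches:
\[
(\Gamma f)^2(x,i)\ge\frac{\pi_{ii}^2}2\iint g_h(x,y,i)g_h(x,y',i)\big(f(y,i)-f(y',i)\big)^2dy\,dy' .
\]
Ellipticity gives $\rho(x)g_h(x,y,i)\ge C^{-1}\rho(y)\gamma_{h/\kappa}(x-y)$ and $g_h(x,y',i)\ge C^{-1}\gamma_{h/\kappa}(x-y')$. Integrating in $x$ and using \eqref{forms}, we get
\[
|\Gamma f|_\rho^2\ge C^{-1}\cD_{2h/\kappa}(f)\ge C^{-1}\cE(f)-C\tfrac h\tau|f|_\rho^2 .
\]
Now use \eqref{parts} with the test function $1$ and $\jmath(x,y)=f(y,i)^2-f(x,i)^2$. Together with the Cauchy--Schwarz inequality it gives
\[
\langle G(f^2)-f^2,1\rangle_\rho\le C\sqrt{h/\tau}\,\cE(f)^{1/2}|f|_\rho+Ch|f|_\rho^2,
\]
where the last term accounts for switching. Since $(Gf)^2=G(f^2)-(\Gamma f)^2$ and $|Pf-Gf|_\rho^2\le Ch\,\cE(f)$, we conclude that
\[
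|Pf|_\rho^2\le(1+Ch/\tau)|f|_\rho^2-C^{-1}\cE(f)+C\sqrt{h/\tau}\,\cE(f)^{1/2}|f|_\rho .
\]
Young's inequality absorbs the last term.
\end{proof}

\subsection{Errors in divergence form}
A \emph{flux} is a function $\jmath(t,x,y,i)$ that is antisymmetric in $(x,y)$. With $s=t-t_k$, define its divergence and its size by
\[
\Dv\jmath(t,x,i)=\frac1h\int g_s(x,y,i)\,\jmath\,dy,\qquad
\jmath^\sharp(t,x,i)=\Big(\frac1h\int\gamma_{\kappa s}(x-y)\,\jmath^2\,dy\Big)^{1/2}.
\]
For a sequence $r=(r_k)_{k<K}$ of functions on $\X$, let $[r]_x$ be the infimum of $\big\||f|+\jmath^\sharp\big\|_x$ over all representations
\begin{equation}\label{rep}
r_k=\int_{t_k}^{t_{k+1}}(f+\Dv\jmath)\,dt\quad\text{a.e. on }\X,\qquad 0\le k<K .
\end{equation}

\begin{theorem}[Stability]\label{stab}
Let $P_k$ be regular kernels. Let $e_k,r_k$ be bounded Borel functions with $e_k=P_ke_{k+1}+r_k$ for $k<K$ and $e_K=0$. Then for every $x_0$, every $1\le n<K$ and $\tau=t_n$,
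\begin{equation}\label{S}
|e_n|_\rho^2+\sum_{n\le k<(2n)\wedge K}|\Gamma e_{k+1}|_\rho^2\le C\tau^{d/2}[r]_{x_0}^2 .
\end{equation}
Moreover $|e_0(x_0,i)|\le C[r]_{x_0}+|r_0(x_0,i)|$.
\end{theorem}

\begin{proof}
Fix a representation \eqref{rep} and put $F=|f|+\jmath^\sharp$.

\emph{Step 1: one block of time.} Let $\tau\in[h,T]$ be arbitrary, and put $\omega_k^2=\int_{t_k}^{t_{k+1}}|F|_\rho^2\,dt$. By \eqref{parts}, \eqref{forms} and the Cauchy--Schwarz inequality,
\[
|\langle r_k,\psi\rangle_\rho|\le C\omega_k\,\cE(\psi)^{1/2}\quad\text{for bounded }\psi,\qquad\text{and hence}\qquad |r_k|_\rho\le C\omega_k .
\]
Expand
\[
|e_k|_\rho^2=|P_ke_{k+1}|_\rho^2+2\langle r_k,e_{k+1}\rangle_\rho+2\langle r_k,P_ke_{k+1}-e_{k+1}\rangle_\rho+|r_k|_\rho^2 .
\]
Lemma~\ref{energy} and Young's inequality give
\[
|e_k|_\rho^2+C^{-1}\cE(e_{k+1})\le(1+Ch/\tau)|e_{k+1}|_\rho^2+C\omega_k^2 .
\]
Therefore, whenever $0\le t_{m'}-t_m\le8\tau$,
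\begin{equation}\label{block}
|e_m|_\rho^2+\sum_{m\le k<m'}|\Gamma e_{k+1}|_\rho^2\le C|e_{m'}|_\rho^2+C\int_{t_m}^{t_{m'}}|F|_\rho^2\,dt .
\end{equation}

\emph{Step 2: a pointwise bound.} Let $t_l\le T/4$. Split the indices $l<k<K$ into the blocks $l+2^m\le k<l+2^{m+1}$, $m\ge0$. Let $e^{(m)}$ solve the recursion with the source restricted to the $m$th block, so that $e^{(m)}$ vanishes after that block. Take $\tau=2^mh$. Either $\tau\ge T/8$ or $t_l+2\tau\le T/2$, so \eqref{holder} applies to the block. Lemma~\ref{smooth} and \eqref{block} yield
\[
\big|P_l\cdots P_{l+2^m-1}e^{(m)}_{l+2^m}(x_0,i)\big|\le C\tau^{-d/4}\tau^{(d+1)/4}\|F\|_{x_0}=C\tau^{1/4}\|F\|_{x_0}.
\]
Summing the geometric series gives
\begin{equation}\label{point}
|P_le_{l+1}(x_0,i)|\le C\|F\|_{x_0}\qquad\text{for all }x_0\text{ and all }t_l\le T/4 .
\end{equation}
The case $l=0$ proves the last assertion of the theorem.

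\emph{Step 3: proof of \eqref{S}.} Let $\tau=t_n$. If $\tau\ge T/8$, use \eqref{block} from $n$ to $K$, and then \eqref{holder}. Otherwise $t_{2n}\le T/4$. Applying \eqref{point} at each $x$ gives $|e_{2n}-r_{2n}|(x,i)\le Ce^{|x-x_0|}\|F\|_{x_0}$. By \eqref{weight},
\[
|e_{2n}|_\rho^2\le C\tau^{d/2}\|F\|_{x_0}^2+C\omega_{2n}^2 .
\]
Now use \eqref{block} from $n$ to $2n$, and \eqref{holder} on $[\tau,3\tau]$.
\end{proof}

\section{Convergence of the value functions}\label{values}

\subsection{The error of one step}
Given $(x,i,\zeta)$, freeze the coefficients there and set
\[
\sL_0=\partial_t+a(x,i):\nabla^2,\qquad \sL_1=b(x,i,\zeta)\cdot\nabla+\M(x,\zeta).
\]
These are commuting constant coefficient operators on functions of $(t,y,j)$, with $\M$ acting on $j$. The result is always evaluated at $(y,j)=(x,i)$. We write $e^{h\sL_0}u(t,y,j)=\E u(t+h,y+\sigma(x,i)W_h,j)$, so that $P^\zeta V_{k+1}=e^{h\sL_1}e^{h\sL_0}V(t_k)$. Define
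\begin{equation}\label{coeff}
B=\sL_1\sL_0V+\tfrac12\sL_1^2V,\qquad
J_l=\partial_la:\nabla^2V+\partial_lH,\qquad
\Upsilon=\sum_{l,n}a^{ln}\,\partial_la:\partial_n\nabla^2V+\partial_tH .
\end{equation}
By Lemma~\ref{reg}, $\max_\zeta|B|$, $J$ and $\Upsilon$ have $\cX$-norm at most $C$.

\begin{lemma}\label{local}
We have
\begin{equation}\label{onestep}
Q^\zeta V_{k+1}-V_k=hA(t_k,\cdot,\zeta)+h^2B_h(t_k,\cdot,\zeta)+R_k,
\end{equation}
where $B_h$ is constant in time on each step and $R_k=h\int_{t_k}^{t_{k+1}}(f_h+\Dv\jmath)\,dt$ for a function $f_h$ and a flux $\jmath$. These have the following properties.
\begin{itemize}
\item[(a)] There is $\Psi_h(t,x,i)$ with $|B_h|\le\Psi_h$, $|B_h(\zeta)-B_h(\zeta')|\le\sd_x(\zeta,\zeta')\Psi_h$ and
\[
\sup_x\big(\|\Psi_h\|_x+\|f_h\|_x+\|\jmath^\sharp\|_x\big)\le C .
\]
\item[(b)] On the first step, $\Psi_h\le Ch^{-1/2}$ and $|R_0|\le Ch^{3/2}$ everywhere.
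\item[(c)] As $h\to0$, $\big\|\max_\zeta|B_h-B|\big\|_0\to0$ and $\|f_h+\frac12\Upsilon\|_0\to0$.
\item[(d)] Let $\tilde J$ be a smooth compactly supported vector field, and let $\tilde\jmath$ be the flux $\frac12(\tilde J(t,x,i)+\tilde J(t,y,i))\cdot(x-y)$. Then $\limsup_{h\to0}\|(\jmath-\tilde\jmath)^\sharp\|_0\le C\|J-\tilde J\|_0$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: averaging.} For $z\in\R^d$ write $f^z(t,x)=f(t,x+\sqrt s\,z)$ and $\Delta_zf=(f^z-f)/\sqrt s$. Let $\overline f$ be the time average of $f$ over the current step. Then
\[
\|f^z\|_x\le e^{|z|}\|f\|_x,\qquad \Delta_zf=\int_0^1z\cdot(\nabla f)^{\theta z}\,d\theta ,
\]
and time averaging is a contraction in the weighted Lebesgue spaces over any union of steps. If $|f|_\cX<\infty$, approximation by continuous compactly supported functions gives
\begin{equation}\label{avg}
f^z\to f,\qquad \overline f\to f,\qquad \overline{(s/h)f}\to\tfrac12f\qquad\text{in }\|\cdot\|_0\text{ as }h\to0.
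\end{equation}
Likewise $\Delta_zf\to z\cdot\nabla f$ if $|\nabla f|_\cX<\infty$. Also $|\Delta_za|\le C|z|$, and $\Delta_za\to z\cdot\nabla a$ a.e.

All these statements hold with $T/2$ replaced by any number below $3T/4$, so the step containing $T/2$ causes no difficulty. The bounds grow at most exponentially in $z$. By Minkowski's inequality and dominated convergence, the bounds and the limits can be integrated against a Gaussian in $z$.

\emph{Step 2: the controlled part.} Taylor's formula for $e^{h\sL_1}$ gives \eqref{onestep} with $R_k=e^{h\sL_0}V(t_k)-V_k+hH(t_k)$ and
\begin{equation}\label{Bh}
B_h=\sL_1\frac{e^{h\sL_0}-1}h\,V(t_k)+\int_0^1(1-\theta)\,e^{\theta h\sL_1}e^{h\sL_0}\sL_1^2V(t_k)\,d\theta .
\end{equation}
The density of $x+\theta hb+\sigma W_h$ and its derivative in $b$ are bounded by $C\gamma_{\kappa h}(\cdot-x)$. Hence the two pointwise bounds in (a) hold with
\[
\Psi_h=C\sum_j\Big(\sum_{|\beta|\le1}\Big|\frac{e^{h\sL_0}-1}h\,\partial^\beta V(t_k,x,j)\Big|+\sum_{|\beta|\le2}\big(\gamma_{\kappa h}*|\partial^\beta V_{k+1}(\cdot,j)|\big)(x)\Big),
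\]
where $\partial^\beta$ denotes spatial derivatives.

Let $\mathsf n(x,z)\le C\gamma_\kappa(z)$ be the density of $\mathcal N(0,2a(x,i))$. For $u=\partial^\beta V(\cdot,\cdot,j)$ with $|\beta|\le1$, and for a.e. $x$,
\[
\frac{e^{h\sL_0}-1}h\,u(t_k,x)=\int\mathsf n(x,z)\Big(\overline{(\partial_tu)^z}+a(x,i):\overline{(\nabla^2u)^z}\Big)dz .
\]
This is It\^o's formula for spatial mollifications of $u$, and it passes to the limit by Lemma~\ref{reg}(ii). By Step 1 the right side has norm $\|\cdot\|_x$ at most $C$ for every $x$, and converges to $\sL_0u$. The second sum in $\Psi_h$ also has norm at most $C$, by Lemma~\ref{reg}(i) and the first bound in Lemma~\ref{reg}(ii).

Uniformly in $\zeta$, the integral in \eqref{Bh} differs from $\frac12\sL_1^2V(t)$ by at most
\[
C\sum_{j,\ |\beta|\le2}\Big(\int\gamma_{\kappa h}(x-y)\,|\partial^\beta V(t_{k+1},y,j)-\partial^\beta V(t,x,j)|\,dy+h|\partial^\beta V(t,x,j)|\Big).
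\]
For fixed $\theta>0$, this converges to zero boundedly on $\{t\le T-\theta\}$. Its weighted $L^2$ norm on $\{t>T-\theta\}$ is at most $C\sqrt\theta$. This proves the claims on $B_h$ and $\Psi_h$ in (a) and (c).

\emph{Step 3: the uncontrolled part.} It\^o's formula and the equation for $V$ give
\begin{equation}\label{Rk}
R_k(x)=\int_{t_k}^{t_{k+1}}\!\!\int g_s(x,y)\Big\{\big(a(x)-a(y)\big):\nabla^2V(t,y)+H(t_k,x)-H(t,y)\Big\}dy\,dt .
\end{equation}
On $[0,T/2]$ the Hessian of $V$ is bounded, and $V,\nabla V,H$ are Lipschitz in $x$ and $\frac12$-H\"older in $t$. Thus \eqref{Rk} and the formula for $\Psi_h$ imply (b).

Define the flux
\[
\jmath(t,x,y)=\tfrac12\big(a(x)-a(y)\big):\big(\nabla^2V(t,x)+\nabla^2V(t,y)\big)+H(t,x)-H(t,y).
\]
The expression in braces in \eqref{Rk} equals
\[
\jmath-\tfrac12\big(a(y)-a(x)\big):\big(\nabla^2V(t,y)-\nabla^2V(t,x)\big)+H(t_k,x)-H(t,x).
\]
Therefore $R_k$ has the stated form, with
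\[
f_h=-\overline{\frac s{2h}\int\mathsf n(x,z)\,\Delta_za:\Delta_z\nabla^2V\,dz}\;-\;\overline{\Big(1-\frac sh\Big)\partial_tH}\qquad\text{a.e.}
\]
Since $\int\mathsf n(x,z)z_lz_n\,dz=2a^{ln}$, Step 1 gives $\|f_h\|_x\le C$ and $f_h\to-\frac12\Upsilon$.

Finally, $(\jmath-\tilde\jmath)(t,x,x+\sqrt s\,z)=-\sqrt s\,\Phi_z(t,x)$, where
\[
\Phi_z=\tfrac12\Delta_za:\big(\nabla^2V+(\nabla^2V)^z\big)+\Delta_zH-\tfrac12z\cdot(\tilde J+\tilde J^z).
\]
Both exponents in our norm are at least $2$, so Minkowski's inequality gives
\[
\|(\jmath-\tilde\jmath)^\sharp\|_x^2\le C\int\gamma_\kappa(z)\|\Phi_z\|_x^2\,dz .
\]
Taking $\tilde J=0$ completes (a). Since $\Phi_z\to z\cdot(J-\tilde J)$ in $\|\cdot\|_0$, we also obtain (d).
\end{proof}

\subsection{The order of convergence}

\begin{theorem}[First-order convergence]\label{value}
Assume \textup{(H1)--(H2)}. For every model and every $(x,i)\in\X$,
\[
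|\hat V_0(x,i)-V_0(x,i)|\le C\eps(x).
\]
In particular $\sup_\X|V_0^h-V_0|\le Ch$.
\end{theorem}

\begin{proof}
Put $\hat Q^\zeta f(x,i)=\int Q^\zeta f(z,i)\,\nu_x(dz)$ for $x\in\cK$, and $\hat Q^\zeta f=Q^\zeta f$ on $\cK^c$. By Lemma~\ref{chi}, the linear part $\hat P^\zeta$ of $\hat Q^\zeta$ is regular, also when $\zeta$ is a Borel function of the state.

Let $u,u'$ be bounded Borel functions. The map $\zeta\mapsto\hat Q^\zeta u$ is continuous, so it has a Borel minimizer $\zeta(\cdot)$. Choose $\zeta'(\cdot)$ in the same way for $u'$. The difference of the two minima lies between $\hat P^{\zeta(\cdot)}(u-u')$ and $\hat P^{\zeta'(\cdot)}(u-u')$. Taking a pointwise convex combination, we find a regular kernel $P$ such that
\begin{equation}\label{lin}
\min_\zeta\hat Q^\zeta u-\min_\zeta\hat Q^\zeta u'=P(u-u').
\end{equation}

Quantization causes three errors, each at most $Ch\eta$. First, $|\hat V_k-\min_\zeta\hat Q^\zeta\hat V_{k+1}|\le C\mathbf 1_{\cK^c}$. Second, $|\hat V_K-c_T|\le Ch\eta$, and $\hat P^\zeta\eta\le C\eta$. Third, $|\hat Q^\zeta V_{k+1}-Q^\zeta V_{k+1}|\le C\delta$, because $Q^\zeta V_{k+1}$ is Lipschitz in $x$ by (H1) and Lemma~\ref{reg}(i).

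Set $e_k=\hat V_k-V_k$ for $k<K$, and $e_K=0$. By \eqref{lin} and \eqref{onestep}, we have $e_k=P_ke_{k+1}+r_k$ with $P_k$ regular and
\[
r_k=R_k+h^2\min_\zeta\big\{h^{-1}A(t_k,\cdot,\zeta)+B_h(t_k,\cdot,\zeta)\big\}+O(h\eta).
\]
Since $\min_\zeta A=0$, the minimum has absolute value at most $\Psi_h$. Also $\|\eta\|_x\le C\eta(x)$. Lemma~\ref{local}(a) therefore gives
\begin{equation}\label{res}
[r]_x\le C\eps(x)\qquad\text{for all }x\in\R^d .
\end{equation}
Lemma~\ref{local}(b) gives $|r_0|\le C(h^{3/2}+h\eta)$. Now apply Theorem~\ref{stab}.
\end{proof}

\subsection{The leading term}
With the coefficients \eqref{coeff}, consider the equation
\begin{equation}\label{corr}
\partial_tw+a:\nabla\big(\nabla w-\tfrac12J\big)+\cG[w]=0,\qquad w(T)=0,
\end{equation}
where
\[
\cG[w](t,x,i)=\min_{\zeta\in\U^*(t,x,i)}\Big\{b\cdot\nabla w+\sum_jm_{ij}w(\cdot,j)+B\Big\}-\tfrac12\Upsilon .
\]
For a vector field $Y$ we read $a:\nabla Y$ as $\operatorname{div}(aY)-(\operatorname{div}a)\cdot Y$.

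The restricted minimum is measurable: it is the increasing limit of the minima over $\U$ with the penalty $nA$ added. The map $\cG$ is uniformly Lipschitz in $(w,\nabla w)$, and $|\cG[0]|_\cX\le C$. The linear energy theory \cite[Chapter III]{LSU} and a contraction argument therefore give a unique weak solution with
\[
e^{-|x|}w\in C([0,T];L^2(\X))\cap L^2(0,T;W^{1,2}(\X)).
\]
In this space, $w$ is Lipschitz with respect to $J$ and to an added source term, both measured in $L^2(e^{-2|x|}dx\,dt)$.

\begin{theorem}[First-order expansion]\label{expansion}
Assume \textup{(H1)--(H2)}. Then $w(0,\cdot)$ has a bounded continuous version, and
\[
V_0^h=V_0+h\,w(0,\cdot)+o(h)\qquad\text{as }h=T/K\to0,
\]
uniformly on compact subsets of $\X$.
\end{theorem}

\begin{proof}
\emph{Step 1: a smooth approximate corrector.} Let $\theta>0$. We construct a smooth compactly supported field $\tilde J$ and $\phi\in C_c^\infty([0,T)\times\X)$ with
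\begin{equation}\label{approx}
\|J-\tilde J\|_0+\big\|\partial_t\phi+a:\nabla(\nabla\phi-\tfrac12\tilde J)+\cG[\phi]\big\|_0\le\theta .
\end{equation}
Choose smooth compactly supported $\tilde J$ and $\tilde f$ within $\theta/3$ of $J$ and $\cG[0]$ in $\|\cdot\|_0$. The problem
\[
\partial_tu+a:\nabla^2u+\cG[u]-\cG[0]=\tfrac12a:\nabla\tilde J-\tilde f,\qquad u(T)=0,
\]
has a solution with $u,\nabla u,\nabla^2u,\partial_tu\in L^q((0,T)\times\X)$. This follows from the $L^q$ solvability of the linear Cauchy problem \cite[Chapter 5]{Kr08} and a contraction argument. Extend $u$ by zero after $T$, shift it in time, mollify and cut off. This gives $\phi\in C_c^\infty([0,T)\times\X)$ arbitrarily close to $u$ in these $L^q$ norms. Since $\|\cdot\|_0\le C\|\cdot\|_{L^q}$, \eqref{approx} follows. The stability of \eqref{corr} then gives
\begin{equation}\label{close}
\big\|e^{-|x|}(\phi-w)(0,\cdot)\big\|_{L^2(\X)}\le C\theta .
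\end{equation}

\emph{Step 2: restriction to optimal actions.} Put $Y=B+\sL_1\phi$. We claim that, for a.e. $(t,x)$ and every $i$,
\begin{equation}\label{penal}
\min_{\zeta\in\U}\big\{h^{-1}A(t_k,x,i,\zeta)+Y(t,x,i,\zeta)\big\}\longrightarrow\min_{\zeta\in\U^*(t,x,i)}Y(t,x,i,\zeta).
\end{equation}
At a.e. $(t,x)$, the function $Y$ is continuous in $\zeta$, and $V,\nabla V,H$ are differentiable in $t$ by Lemma~\ref{reg}(ii). Fix such a point. A minimizer $\zeta_h$ on the left satisfies $A(t_k,x,i,\zeta_h)\le2h\max_\zeta|Y|$. Its limit points therefore lie in $\U^*(t,x,i)$, which proves the lower bound.

Conversely, let $\zeta\in\U^*(t,x,i)$. The nonnegative function $A(\cdot,x,i,\zeta)$ vanishes at $t$ and is differentiable there, so its derivative at $t$ is zero. Hence $A(t_k,x,i,\zeta)=o(h)$, which proves the upper bound. The left side of \eqref{penal} is dominated by $\max_\zeta|Y|$, so the convergence also holds in $\|\cdot\|_0$.

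\emph{Step 3: conclusion.} Put $Z_k=V_k+h\phi(t_k)$ and $r_k=\min_\zeta Q^\zeta Z_{k+1}-Z_k$. By \eqref{lin}, the error $V_k^h-Z_k$ solves the recursion of Theorem~\ref{stab} with source $r_k$. By \eqref{onestep} and Taylor's formula for $\phi$,
\[
r_k=h\int_{t_k}^{t_{k+1}}\Big(f_h+\Dv\jmath+\sL_0\phi+\min_\zeta\big\{h^{-1}A(t_k)+B_h+\sL_1\phi\big\}+O(h)\Big)dt .
\]
Taylor's formula for $\tilde J$ gives
\[
\int_{t_k}^{t_{k+1}}\Dv\tilde\jmath\,dt=\int_{t_k}^{t_{k+1}}\big(-\tfrac12a:\nabla\tilde J+O(\sqrt h)\big)\,dt .
\]
The constants in these two remainders depend on $\phi$ and $\tilde J$. Use $\jmath-\tilde\jmath$ as the flux in the representation of $r/h$. Then Lemma~\ref{local}(c),(d), \eqref{penal} and \eqref{approx} give $\limsup_{h\to0}h^{-1}[r]_0\le C\theta$. Also $r_0=O(h^{3/2})$ uniformly. Theorem~\ref{stab} yields
\[
\limsup_{h\to0}\ \sup_{|x|\le R,\ i\in\mathbb S}\big|h^{-1}(V_0^h-V_0)(x,i)-\phi(0,x,i)\big|\le Ce^R\theta .
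\]
Let $\theta\to0$. It follows that $h^{-1}(V_0^h-V_0)$ and the functions $\phi(0,\cdot)$ converge locally uniformly to one continuous limit. This limit equals $w(0,\cdot)$ a.e. by \eqref{close}, and it is bounded by Theorem~\ref{value}.
\end{proof}

\section{Near optimality of the finite-model policies}\label{policies}

Define the distance from an action to the optimal set by
\[
\sd^*(t,x,i,\zeta)=\min_{\zeta'\in\U^*(t,x,i)}\sd_x(\zeta,\zeta').
\]
It is bounded and continuous in $\zeta$. It is jointly lower semicontinuous, because $\U^*$ has closed graph for $t<T$. One part of our main theorem uses the following additional condition, in which $p\ge2$.
\begin{itemize}
\item[(H3$_p$)] \emph{Growth of order $p$.} There is $L_p$ such that $(\sd^*)^p\le L_pA$ on $[0,T)\times\X\times\U$.
\end{itemize}

\begin{remark}
This condition can often be checked without knowing $V$. Suppose that $\U\subset\R^n$ is convex, that $b$ and $\M$ are affine in $\zeta$, and that $c$ is strongly convex in $\zeta$, uniformly in $(x,i)$. Then $A$ is uniformly strongly convex in $\zeta$, so (H3$_2$) holds.
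\end{remark}

For a given model, write
\[
\alpha(t,x,i)=A\big(t,x,i,\hat v_k(x,i)\big),\qquad \sd(t,x,i)=\sd^*\big(t,x,i,\hat v_k(x,i)\big).
\]
The gain over Theorem~\ref{value} comes from the factor $\sd$ in the next estimate.

\begin{lemma}\label{key}
There are functions $\Theta,\chi\ge0$ with
\begin{equation}\label{gap}
\alpha\le\sd\,\Theta+\chi
\end{equation}
and the following property. Consider any admissible control started at $(x_0,i)$, and let $\xi_t$ be either $(t,X_t,S_t)$ or $(t,X_{t_k},S_{t_k})$. Then
\[
\E\int_0^T\chi(\xi_t)\,dt\le Ch\,\eps(x_0),\qquad \E\int_I\Theta(\xi_t)^2\,dt\le C\eps(x_0)^2
\]
for $I=[0,h)$ and for every $I=[2^mh,2^{m+1}h)\cap[0,T)$, $m\ge0$.
\end{lemma}

\begin{proof}
Take $\chi=C\delta(T-t)^{-1/2}+C\mathbf 1_{\cK^c}$. Since $\delta+\mathbf 1_{\cK^c}\le h\eta$, its bound follows from Lemma~\ref{dens}. On $\cK^c$, \eqref{gap} holds because $A$ is bounded.

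Let $x\in\cK$ and $\zeta=\hat v_k(x,i)$. Choose $\zeta'\in\U^*(t,x,i)$ with $\sd_x(\zeta,\zeta')=\sd(t,x,i)$. Put $\hat e_k=\hat V_k-V_k$ for $k\le K$. Since $\zeta$ attains the minimum in \eqref{DP},
\begin{equation}\label{opt}
0\le\int\Big[(Q^{\zeta'}-Q^\zeta)V_{k+1}+(P^{\zeta'}-P^\zeta)\hat e_{k+1}\Big](z,i)\,\nu_x(dz).
\end{equation}
By Lemma~\ref{chi}, the second term contributes at most $\Lambda\sqrt h\,\sd\,\Gamma\hat e_{k+1}(x,i)$.

The first term is Lipschitz in $z$ with constant $Ch(T-t_k)^{-1/2}$. To see this, freeze the coefficients at $z$ and write
\[
Q^\zeta V_{k+1}=e^{h\sL_0}V(t_k)+hc+h\int_0^1e^{\theta h\sL_1}e^{h\sL_0}\sL_1V(t_k)\,d\theta .
\]
The term $e^{h\sL_0}V(t_k)$ does not depend on the action and cancels. The integrand is a combination, with bounded Lipschitz coefficients, of the functions
\[
z\mapsto\E\,\partial^\beta V_{k+1}\big(z+\theta hb(z,i,\zeta)+\sigma(z,i)W_h,\,j\big),\qquad|\beta|\le1 .
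\]
For $k<K-1$ these have Lipschitz constant $C(T-t_k)^{-1/2}$ by Lemma~\ref{reg}(i). For $k=K-1$ the same holds because $\partial^\beta c_T$ is bounded and the Gaussian law is $Ch^{-1/2}$-Lipschitz in $z$ in total variation. Thus replacing $z$ by $x$ in the first term of \eqref{opt} costs at most $h\chi$.

By Lemma~\ref{local},
\[
(Q^{\zeta'}-Q^\zeta)V_{k+1}(x,i)\le h\big(A(t_k,x,i,\zeta')-A(t_k,x,i,\zeta)\big)+h^2\sd\,\Psi_h .
\]
By \eqref{HA}, the difference $A(\cdot,\zeta')-A(\cdot,\zeta)$ changes between the times $t_k$ and $t$ by at most $h\,\sd\,\Psi'_h$, where
\[
\Psi_h'=\frac Ch\sum_{j,\ |\beta|\le1}|\partial^\beta V(t,x,j)-\partial^\beta V(t_k,x,j)| .
\]
At time $t$ that difference equals $-\alpha$. Dividing \eqref{opt} by $h$, we obtain \eqref{gap} with
\[
\Theta=h(\Psi_h+\Psi_h')+\Lambda h^{-1/2}\,\Gamma\hat e_{k+1}.
\]
The function $\Psi_h'$ is bounded a.e. by a constant times the step averages of $|\partial_t\partial^\beta V|$. Hence $\|\Psi'_h\|_x\le C$. On the first step $\Psi_h'\le Ch^{-1/2}$.

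Let $\tau=2^mh$ and $I=[\tau,2\tau)\cap[0,T)$. By Lemma~\ref{dens}, \eqref{weight} and \eqref{holder},
\[
\E\int_I\Theta(\xi_t)^2dt\le C\tau^{-d/2}\int_I|\Theta|_\rho^2\,dt\le Ch^2+C\tau^{-d/2}\sum_{t_k\in I}|\Gamma\hat e_{k+1}|_\rho^2 .
\]
For $k+1<K$, the function $\hat e_{k+1}$ is the error $e_{k+1}$ in the proof of Theorem~\ref{value}, so \eqref{S} and \eqref{res} apply. For the last step, $\Gamma\hat e_K\le Ch\eta$. The right side is therefore at most $C\eps(x_0)^2$.

For $I=[0,h)$, use \eqref{weight}, \eqref{S} and \eqref{res} with $\tau=h$ and with the weight centered at an arbitrary $x$. They give
\[
\Gamma\hat e_1(x,i)\le\big(G(\hat e_1^2)(x,i)\big)^{1/2}\le Ch^{-d/4}|\hat e_1|_\rho\le C\eps(x).
\]
So $\Theta\le Ch^{-1/2}\eps$ on the first step. Since $\E\,\eps(X_t)^2\le C\eps(x_0)^2$, the proof is complete.
\end{proof}

We can now prove the main result.

\begin{theorem}[Superlinear near optimality]\label{main}
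Assume \textup{(H1)--(H2)}. The following hold for every model, every choice of the minimizers $\hat v_k$ and every $(x,i)\in\X$.
\begin{itemize}
\item[(i)] $\cR^{\rm fb}(x,i)\le C\eps(x)$. Moreover, for a fixed control problem,
\[
\cR^{\rm fb}(x,i)=o\big(\eps(x)\big)
\]
along every sequence of models and every bounded sequence of initial states with $\eps(x)\to0$.
\item[(ii)] If \textup{(H3$_p$)} also holds, then, with $C_p=C_p(d,N,T,L,p,L_p)$,
\[
\cR^{\rm fb}(x,i)\le
\begin{cases}
C_p\,\eps(x)^{p/(p-1)},&p>2,\\
C_2\,\eps(x)^2\log(1/h),&p=2.
\end{cases}
\]
\item[(iii)] $\cR^{\rm hold}(x,i)\le C\big(\sqrt h+\eps(x)\big)$. The other estimates in \textup{(i)} and \textup{(ii)} also hold for $\cR^{\rm hold}$ after $C\sqrt h$ is added to their right sides.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\eps=\eps(x)$ and $\mathbf Ef=\E\int_0^Tf(\xi_t)\,dt$. We take $\xi_t=(t,X_t,S_t)$ under $U^{\rm fb}$, and $\xi_t=(t,X_{t_k},S_{t_k})$ under $U^{\rm hold}$. In the first case Lemma~\ref{reg}(iii) gives $\cR^{\rm fb}=\mathbf E\alpha$. In the second case
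\[
|A(t,X_t,S_t,U_t^{\rm hold})-\alpha(\xi_t)|\le C(T-t)^{-1/2}|X_t-X_{t_k}|+C\mathbf 1_{\{S_t\ne S_{t_k}\}},
\]
so $\cR^{\rm hold}\le\mathbf E\alpha+C\sqrt h$. It suffices to prove the estimates of (i) and (ii) for $\mathbf E\alpha$ in both cases.

Apply H\"older's inequality on each interval $I$ of Lemma~\ref{key}, and sum. There are at most $C\log(1/h)$ intervals, and their lengths are bounded by a geometric sequence. Hence
\begin{equation}\label{moments}
\mathbf E\Theta^\lambda\le C\eps^\lambda\sum_I|I|^{1-\lambda/2}\le C_\lambda\eps^\lambda\quad(1\le\lambda<2),\qquad
\mathbf E\Theta^2\le C\eps^2\log(1/h).
\end{equation}
Since $\sd$ is bounded, \eqref{gap} gives
\begin{equation}\label{small}
\mathbf E\alpha\le(\mathbf E\sd^3)^{1/3}(\mathbf E\Theta^{3/2})^{2/3}+Ch\eps\le C\eps\big((\mathbf E\sd)^{1/3}+h\big)\le C\eps .
\end{equation}

To finish (i) we show that $\mathbf E\sd\to0$. For $\theta>0$ let
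\[
\mu_\theta(t,y,j)=\sup\{\sd^*(t,y,j,\zeta):A(t,y,j,\zeta)<\theta\}.
\]
This function is bounded and lower semicontinuous, and it does not depend on the model. By compactness of $\U$ it decreases to zero pointwise as $\theta\downarrow0$. We have $\sd\le\mu_\theta+C\alpha/\theta$. Lemma~\ref{dens} and \eqref{small} give
\[
\mathbf E\sd\le Ch+C\sum_j\int_0^T\big(\gamma_{\kappa t}*\mu_\theta(t,\cdot,j)\big)(x)\,dt+C\eps/\theta .
\]
Here $Ch$ covers the first step, and we used $\gamma_{\kappa t_k}\le C\gamma_{\kappa t}$ for $k\ge1$. The integral is continuous in $x$ and decreases to zero as $\theta\downarrow0$. By Dini's theorem it does so uniformly on bounded sets. Letting $\eps\to0$ and then $\theta\to0$ proves (i).

Under (H3$_p$), inequality \eqref{gap} becomes $\alpha\le(L_p\alpha)^{1/p}\Theta+\chi$. Young's inequality gives $\alpha\le C_p\Theta^{p/(p-1)}+2\chi$. Now (ii) follows from \eqref{moments} and $\mathbf E\chi\le C\eps^2$.
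\end{proof}

\begin{remark}
Under (H1)--(H2), the iterated limit of \cite[Theorem 6.8]{PR} can thus be replaced by any joint limit with $\eps\to0$. If $\delta\le h^2$ and $\dist(x,\cK^c)\ge4\log(1/h)$, then $\eps(x)\le3h$. For such finite models the value error is $O(h)$ and the held policy loses $O(\sqrt h)$. The feedback policy loses $o(h)$, and $O(h^2\log(1/h))$ under (H3$_2$).
\end{remark}

\section{Sharpness of the estimates}\label{sharp}

\begin{example}[The exponents $1$ and $p/(p-1)$]\label{ex1}
Let $p\ge2$, $N=2$, $\U=[0,1]$, $b=0$, $\sigma=I$, $m_{12}=\zeta$ and $m_{21}=0$. In regime $1$ let $c=\zeta+(1-\zeta)^p$ and $c_T=1$. In regime $2$ let both costs vanish. In regime $1$ we have $V=1$ and $A=(1-\zeta)^p$, and in regime $2$ every action is optimal. So (H3$_p$) holds. In regime $1$, equation \eqref{corr} reads $w'-w+\frac12=0$. Thus $w(0,x,1)=\frac12(1-e^{-T})\ne0$, and the value error of the Euler model has exact order $h$.

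The numbers $y_k=V^h_k(x,1)$ satisfy
\[
y_k=\min_\zeta\{h\zeta+h(1-\zeta)^p+e^{-h\zeta}y_{k+1}\}.
\]
Testing with $\zeta=1$ shows by induction that $y_k\le h/(1-e^{-h})=1+h/2+O(h^2)$. The derivative of the objective, divided by $h$, is therefore
\[
1-e^{-h\zeta}y_{k+1}-p(1-\zeta)^{p-1}\ge h(\zeta-\tfrac12)-O(h^2)-p(1-\zeta)^{p-1}.
\]
For small $h$ this is positive whenever $1-\zeta\le(h/4p)^{1/(p-1)}$, so no minimizer lies in that range. Since $\mathbb P(S_t=1)\ge e^{-t}$, Lemma~\ref{reg}(iii) gives
\[
\cR^{\rm fb}(x,1)\ge(1-e^{-T})\,(h/4p)^{p/(p-1)} .
\]
Hence the exponent in Theorem~\ref{main}(ii) is optimal for each $p\ge2$. As $p$ is arbitrary, the term $o(\eps)$ in Theorem~\ref{main}(i) cannot be replaced by $O(\eps^{1+\theta})$ for any fixed $\theta>0$.
\end{example}

\begin{example}[Holding the action]
Let $d=N=1$, $b=0$, $\sigma=1$, $\U=\R/\mathbb Z$, $c(x,\zeta)=\dist(x-\zeta,\mathbb Z)$ and $c_T=0$. Then $V=V^h=0$. The density of $W_s$ modulo $1$ is at most $Cs^{-1/2}$ for $s\le1$. Hence $\E\dist(W_s-y,\mathbb Z)\ge C^{-1}\sqrt s$ for all $y$. Every control that is held on the steps therefore loses at least $C^{-1}\sqrt h$.
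\end{example}

\begin{example}[The ratio $\delta/h$]
Let $d=1$, $T=1$, $b=c=0$ and $\sigma=1$, with the actions and rates of Example~\ref{ex1}. Let $c_T(x,1)=0$ and $c_T(x,2)=\sin x$. Let $\cK$ be an interval with end points in $\delta\mathbb Z$, and use the cells $[l\delta,(l+1)\delta)\cap\cK$. On each cell, use the left end point both for $\hat V_K$ and as the support of the measure.

Inside $\cK$ this point moves by $\delta\lfloor W_h/\delta\rfloor=W_h-\delta\{W_h/\delta\}$ per step. The fractional parts are independent across steps and have mean $\frac12$ by symmetry. If $\cK$ is large enough, depending on $h$ and $\delta$, then for $|x|\le10$
\[
\hat V_k(x,2)=e^{-(1-t_k)/2}\sin\Big(x-\frac{(1-t_k)\delta}{2h}\Big)+O\big(\delta/\sqrt h\big),\qquad V(t,x,2)=e^{-(1-t)/2}\sin x .
\]
So for $\delta\le h$ and small $h$, the value error at $(0,2)$ has exact order $\delta/h$.

Now take $\delta=20\pi h$. On a fixed neighborhood of $(t,x)=(0.9,-\pi/2)$ we have $\hat V_k(\cdot,2)\ge\frac12$ for small $h$, while $\hat V_k(\cdot,1)\le0$ everywhere. Hence $\hat v_k(x,1)=0$ on a smaller fixed neighborhood. But $V(t,x,1)\ge-(1-t)$, so $A(t,x,1,0)=V(t,x,1)-V(t,x,2)\ge\frac12$ near that point. By Lemma~\ref{reg}(iii), both losses at $(0,1)$ stay bounded away from zero as $h\to0$.
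\end{example}

\begin{example}[The ellipticity bound]
Let $d=2$, $N=1$ and $T=1$, with no control. Take $c_T=0$, $c=|x_2-\sin x_1|\wedge1$ and
\[
dX^1=dW^1,\qquad dX^2=\cos(X^1)\,dW^1-\tfrac12\sin(X^1)\,dt+\lambda\,dW^2,\qquad X_0=0 .
\]
Then $X^2-\sin X^1=\lambda W^2$, so $V_0(0)\le\lambda$. For the Euler chain, Taylor's formula shows that $X^2-\sin X^1$ at time $t_k$ equals $M_k+\lambda W^2_{t_k}$ up to $O(h)$ in $L^1$, where
\[
M_k=\tfrac12\sum_{l<k}\sin(W^1_{t_l})\big((W^1_{t_{l+1}}-W^1_{t_l})^2-h\big).
\]
For $t_k\ge\frac12$ and small $h$ we have $\E M_k^2\ge h/C_0$ and $\E M_k^4\le C_0h^2$, with $C_0$ absolute. Take $\lambda=h$. The Paley--Zygmund inequality shows that $V^h_0(0)-V_0(0)$ is at least an absolute constant times $\sqrt h$. So, even for nondegenerate noise, no bound $Ch^\gamma$ with $\gamma>\frac12$ holds with a constant determined by (H1) alone.
\end{example}

\section{Conclusion}

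Under (H1)--(H2), the Euler model approximates the optimal cost to first order, with an identified leading term. Its optimal feedback is accurate beyond first order, and to second order up to a logarithm under quadratic growth. Finite models have the same orders of accuracy once $\delta\le h^2$ and the truncation radius is a large enough multiple of $\log(1/h)$. We do not know whether the logarithm for $p=2$ is necessary. Our proofs do not cover merely local nondegeneracy, a controlled diffusion matrix, or the other cost criteria of \cite{PR}.

\appendix
\section{Proof of Lemma~\ref{reg}}

\emph{Existence.} Consider the equation
\[
V(t,\cdot,i)=\mathsf T^i_{T-t}c_T(\cdot,i)+\int_t^T\mathsf T^i_{r-t}H(r,\cdot,i)\,dr,
\]
with $H$ computed from the unknown by \eqref{HA}. Synchronous coupling shows that $\mathsf T^i_t$ increases Lipschitz constants by at most a factor $C$. The Hamiltonian is uniformly Lipschitz in $(V,\nabla V)$. By \eqref{heat}, the right side is a contraction for the supremum norm of $(V,\nabla V)$ with an exponential weight in time. Its fixed point satisfies $|V|+|\nabla V|+|H|\le C$, and is therefore $\frac12$-H\"older in time. For $t<T$ it solves the differential equation, with $\partial_tV$ and $\nabla^2V$ locally in every $L^r$, $r<\infty$. Also
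\begin{equation}\label{Hlip}
|H(t,x,i)-H(t',x',i)|\le C|x-x'|+C\sum_{j,\ |\beta|\le1}|\partial^\beta V(t,x,j)-\partial^\beta V(t',x',j)| .
\end{equation}

\emph{Part} (i). Fix $(t,x)$ with $t<T$, and put $\lambda=\frac12\sqrt{T-t}$. The functions
\[
u_i(r,y)=\lambda^{-1}\big(V(t+\lambda^2r,x+\lambda y,i)-V(t,x,i)\big)
\]
are bounded by $C$ on $[0,1)\times\mathcal B_1(0)$. They solve backward equations with uniformly elliptic, uniformly Lipschitz coefficients and the bounded source $\lambda H$. The interior $L^r$ estimate and the Sobolev embedding bound $\nabla u_i$ in a parabolic H\"older space on a smaller cylinder. By \eqref{Hlip} the rescaled source is H\"older there. The interior Schauder estimate then shows that $\partial_ru_i$ and $\nabla^2u_i$ are continuous and bounded by $C$ near $(0,0)$. For both estimates see \cite[Chapter IV]{LSU}. Scaling back proves (i).

\emph{Part} (iii). It\^o's formula gives the identity in (iii), from any initial time. Since $A\ge0$ and $\U^*$ has a Borel selection, the fixed point is the value function.

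\emph{Part} (ii). We use the following standard estimate \cite[Chapter III]{LSU}. If $\partial_tu+a:\nabla^2u=f$ and $\mathcal Q_R=(0,T)\times\mathcal B_R(x)$, then
\begin{multline*}
\sup_t\|\nabla u(t)\|_{L^2(\mathcal B_1(x))}+\big\||\partial_tu|+|\nabla^2u|\big\|_{L^2(\mathcal Q_1)}\\
\le C\big\||f|+|u|+|\nabla u|\big\|_{L^2(\mathcal Q_2)}+C\|u(T)\|_{W^{1,2}(\mathcal B_2(x))}.
\end{multline*}
It is obtained by localizing, writing the operator in divergence form, testing with $\partial_tu$, and using elliptic $W^{2,2}$ regularity.

Applied to $V$, this bounds $\partial_tV$ and $\nabla^2V$ in $L^2(\mathcal Q_1)$, uniformly in $x$. By \eqref{Hlip} the same holds for $\nabla H$.

Next let $u$ be a spatial difference quotient of $V$. It solves an equation of the same type with a translate of $a$. Its source is bounded by $C|\nabla^2V|$ plus the absolute value of the difference quotient of $H$. By the previous paragraph, $u$, $\nabla u$ and the source are uniformly bounded in $L^2(\mathcal Q_2)$. By (H2), $u(T)$ is uniformly bounded in $W^{1,2}(\mathcal B_2(x))$. Passing to the limit in the estimate gives the bound on $\nabla^2V(t)$ and the $L^2$ bounds on $\partial_t\nabla V$ and $\nabla^3V$.

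For $t\le7T/8$, both $u$ and its source are bounded by (i). The interior $L^q$ estimate therefore gives the $L^q$ bounds on $(0,3T/4)$. Finally, the bounds on $\nabla H$ and $\partial_tH$ follow from \eqref{Hlip}. \qed

\end{document}
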